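# The Exact Privacy Cost of Silence in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under truncated channel inversion, a client stays silent when its gradient is too large for its channel, so its silence depends on its data. We determine the exact worst-case privacy of over-the-air federated learning under Rayleigh fading when an adaptive server sees who is silent. For a nominal zero-concentrated privacy budget ρ, the optimal (ε, δ) curve is an expectation over Brownian motion in hyperbolic space of dimension 1 + 4/SNR. It does not depend on the number of rounds. It approaches the Gaussian curve at high SNR, but δ never falls below 1 − exp(−2ρ/SNR). A server attains the curve in the limit by choosing the broadcast model as Dolinar's optical receiver chooses its feedback signal. Rényi accounting of order at least one gives no guarantee here, and composing even the best per-round dominating pair becomes vacuous as the horizon and dataset grow. A padded threshold restores Rényi privacy at a cost in extra outages that is independent of the horizon.

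## 1. Introduction

In over-the-air federated learning (OTA-FL), the wireless channel adds the clients' gradients, and receiver noise can double as privacy noise (Liu & Simeone, 2020). Each client compensates for its own fading and skips the round if this would exceed its power limit.

The CARES paper (Anonymous, n.d.) certifies convergence, participation and zero-concentrated differential privacy (zCDP) when the skipping threshold depends on the current gradient norm. Its certificate covers the received aggregate. Its Remark A.7 leaves out the activity indicators and states that protecting them would take additional mechanisms. Yet activity is hard to hide, and a server that monitors participation wants to see it. We therefore ask: *exactly how much privacy remains when the server sees who is silent?*

Two features make this difficult. A silence can be possible under one dataset and impossible under its neighbor, so the privacy loss is unbounded. The server also chooses the model, and with it the gradient norm, so it can decide in each round between frequent, weakly informative silences and rare, decisive ones. The answer is the value of a control problem, which we solve.

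Existing OTA analyses use power control, receive scaling, anonymous participation or amplification by iteration (Liu & Simeone, 2020; Kalarde et al., 2025; Hasircioglu & Gündüz, 2020; Liang et al., 2025). To our knowledge, none covers visible, data-dependent truncation. General accountants compose Rényi divergences (Mironov, 2017; Bun & Steinke, 2016) or dominating pairs (Dong et al., 2022; Zhu et al., 2022). The latter can be loose (Lebeda et al., 2024) and can fail under adaptively chosen budgets (Tran et al., 2026). The closest applicable tool is Hellinger differential privacy (Deng & Vidyashankar, 2025), whose bound we strictly improve for this mechanism.

Our method borrows from optical communication. Dolinar (1973) found the optimal feedback rule for distinguishing two signals by photon counting. Chung et al. (2016) describe it as reversing the posterior odds at each click, and Katz et al. (2023) explain its optimality through convexity relative to the Bhattacharyya coefficient. We use both ideas. Hybrid optical receivers place a homodyne-like measurement before the counter (Notarnicola et al., 2022). In our problem Gaussian observations and counts arrive together, so the confidence of the test evolves randomly. To handle this we use a Laplace-transform identity of Jakubowski & Wiśniewolski (2013). Our contributions are:

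- The exact worst-case privacy curve with visible activity, for fully adaptive models and receive scalings.
- A matching attack on one-dimensional Huber mean estimation.
- A proof that optimal per-round accounting can report δ → 1 while the true δ stays bounded away from one.
- A padded truncation rule that removes the floor on δ.

## 2. System Model and Exact Privacy Characterization

In round $t$, the server broadcasts a model $\mathbf w^t\in\mathbb R^d$ and a receive scaling $\eta_t\ge0$. Client $k$ has weight $p_k$, gradient $\mathbf g_k^t$ and channel $h_k^t$, with $\Pr(h_k^t\ge x)=e^{-x^2/(2\mu_k^2)}$. The active set and received signal are

$$\mathcal K^t=\Big\{k:\ h_k^t\ge\frac{\eta_tp_k\|\mathbf g_k^t\|}{\sqrt{P_{\max}}}\Big\},\qquad \mathbf y^t=\eta_t\sum_{k\in\mathcal K^t}p_k\mathbf g_k^t+\mathcal N(\mathbf 0,\sigma_z^2I_d).\tag{1}$$

The **full transcript** is $\{(\mathbf w^t,\eta_t,\mathcal K^t,\mathbf y^t)\}_{t<T}$. The server knows the channel statistics but not the instantaneous channels.

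Fix a client $k$, and suppose that replacing one of its records changes its gradient by at most $\Delta$. Clipping at $G$ gives $\Delta=2G$, and averaging $n$ individually clipped gradients gives $\Delta=2G/n$. The server obeys the nominal budget

$$\sum_{t<T}\rho_t\le\rho,\qquad \rho_t=\frac{\eta_t^2p_k^2\Delta^2}{2\sigma_z^2}.\tag{2}$$

For $\Delta=2G$, this is the budget tracked by CARES. Appendix A states the assumptions formally.

Write $H_\varepsilon(P\|Q)=\sup_E\{P(E)-e^\varepsilon Q(E)\}$. The transcript is $(\varepsilon,\delta)$-DP if $H_\varepsilon(P\|Q)\le\delta$ whenever $P,Q$ are its laws under neighboring datasets.

### 2.1. The Hyperbolic Privacy Curve

The channel enters through one parameter:

$$\nu=\frac{\sigma_z^2}{\mu_k^2P_{\max}}=\frac{2}{\mathrm{SNR}},\qquad m=1+2\nu .$$

Here $\mathrm{SNR}=\mathbb E[(h_k^t)^2]P_{\max}/\sigma_z^2$ uses the energy of the whole transmitted vector. Let $Z$ be the diffusion on $[1,\infty)$ given by

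$$dZ_t=\sqrt{Z_t^2-1}\,dB_t+\tfrac m2Z_t\,dt,$$

where $B$ is standard Brownian motion. Then $R_t=\operatorname{arcosh}Z_t$ is the hyperbolic Bessel process of dimension $m$. For integer $m$, it is the distance from a fixed point to a Brownian motion in hyperbolic $m$-space. Define

$$\boxed{\ \delta_\nu(\varepsilon;\rho)=1-e^{\varepsilon/2-m\rho/4}\;\mathbb E\big[e^{-R_{\rho/2}}\,\big|\,R_0=\varepsilon/2\big].\ }\tag{3}$$

For $\nu=0$, $R$ is reflected Brownian motion. With $\zeta=\sqrt{2\rho}$, (3) is then the Gaussian curve

$$\delta_0(\varepsilon;\rho)=\Phi(\zeta/2-\varepsilon/\zeta)-e^\varepsilon\Phi(-\zeta/2-\varepsilon/\zeta).$$

### 2.2. Exact Characterization

Our lower bounds use the following **Huber instance**. Let $d=1$, and let all other clients have constant losses. Client $k$ averages $n\ge3$ Huber gradients $\operatorname{clip}(w-x_i,[-G,G])$, so $\Delta=2G/n$. All its records are $0$ except the last, which is $2G$ in $\mathcal D$ and $-2G$ in $\mathcal D'$.

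**Theorem 2.1 (Exact privacy with visible activity).** *Fix $\nu,\rho>0$ and $\varepsilon\ge0$.*

**Validity.** *Under Assumptions A.1–A.3, the full transcript is $(\varepsilon,\delta_\nu(\varepsilon;\rho))$-DP for client $k$. This holds for every horizon, dimension, loss and adaptive server satisfying (2).*

**Tightness.** *Let $P_{n,T},Q_{n,T}$ be the transcript laws of Algorithm 1 on the Huber instance. Then*

$$\lim_{n\to\infty}\liminf_{T\to\infty}H_\varepsilon(P_{n,T}\|Q_{n,T})=\delta_\nu(\varepsilon;\rho).$$

Thus no guarantee stated in terms of $\rho$ and the SNR can improve on (3) at any $\varepsilon$.

**Corollary 2.2 (Floor and explicit forms).** *Let $\kappa=1-e^{-\nu\rho}$. For all $\varepsilon\ge0$ and $\gamma>0$,*

$$\kappa\le\delta_\nu(\varepsilon+\gamma;\rho)\le\delta_0(\varepsilon;\rho)+\frac{\kappa}{1-e^{-\gamma}}.\tag{4}$$

*In particular, $\delta_\nu(\varepsilon;\rho)\to\kappa$ as $\varepsilon\to\infty$. For $\nu=1$ and $\varepsilon>0$,*

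$$\delta_1(\varepsilon;\rho)=1-\frac{e^{-\rho}\big(2\Phi(\varepsilon/\zeta)-1\big)-e^{-\varepsilon}\Phi(\varepsilon/\zeta-\zeta)+e^{\varepsilon}\Phi(-\varepsilon/\zeta-\zeta)}{1-e^{-\varepsilon}}.\tag{5}$$

When $2\rho/\mathrm{SNR}$ is well below the target $\delta$, activity can therefore be published at little cost. When $\kappa>\delta$, no finite $\varepsilon$ can be guaranteed.

### 2.3. Limits of Standard Accounting

A pair $(P,Q)$ *dominates* a round if, for every real $x$, $H_x(P\|Q)$ bounds the corresponding divergence of that round for all models and ordered neighboring datasets. A dominating-pair accountant reports $H_\varepsilon(P^{\otimes T}\|Q^{\otimes T})$.

**Proposition 2.3.** *Consider the Huber instance with $\rho_t=\rho/T$.*

*(a) For some model, one round has infinite Rényi divergence of every order at least one.*

*(b) For any choice of dominating pairs $(P_T,Q_T)$,*

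$$\liminf_{T\to\infty}H_\varepsilon(P_T^{\otimes T}\|Q_T^{\otimes T})\ge1-e^{\varepsilon/2}n^{-\nu\rho/2}.$$

*(c) If the instantaneous channels are also revealed, a constant model gives transcript laws with $\liminf_{T\to\infty}H_\varepsilon\ge1-e^{-(n-1)\nu\rho}$ for every $\varepsilon$.*

The bound in (b) tends to one as $n$ grows, while the true value is at most $\delta_\nu<1$. Part (c) shows that Theorem 2.1 needs the instantaneous channels to stay hidden.

Hellinger accounting does give a nontrivial bound. Each round has Bhattacharyya coefficient at least $e^{-m\rho_t/4}$ (Appendix C.1). Composition and sharp conversion (Deng & Vidyashankar, 2025, Theorem 10 and Proposition 16) yield

$$\delta_{\rm H}(\varepsilon;\rho)=\tfrac12\Big[1-e^\varepsilon+\sqrt{(1+e^\varepsilon)^2-4e^{\varepsilon-m\rho/2}}\Big].$$

This is always strictly larger than $\delta_\nu$ (Appendix C.3). It also exceeds $1-e^{-\rho/2}$ at every SNR, whereas the true floor $\kappa$ vanishes at high SNR.

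## 3. Algorithm

**Optimal attack.** In the Huber instance, let $|w|\le G$ and $c=(n-1)w/G$. The gradients under $\mathcal D$ and $\mathcal D'$, in units of $\Delta$, are

$$a=\frac{c-1}2,\qquad b=\frac{c+1}2.\tag{6}$$

The model shifts both gradients together, as a local oscillator shifts two optical amplitudes. Silences play the role of photon clicks.

The server tracks $r=\frac12(\text{log-likelihood ratio}-\varepsilon)$ and sets $c=\coth r$ whenever clipping allows. A silence then sends $r$ to approximately $-r$. Hence $|r|$ has no jumps in the limit, and it diffuses with drift $\nu\coth|r|$. This explains the hyperbolic process in (3).

**Algorithm 1** Reflection attack

1. Set $s=\rho/(2T)$, $\eta=2\sigma_z\sqrt s/(p_k\Delta)$ and $r=-\varepsilon/2$.
2. For $t=0,\dots,T-1$:
   - Set $c=\operatorname{clip}(\coth r,[-(n-1),n-1])$, with $c=n-1$ if $r=0$.
   - Broadcast $w^t=cG/(n-1)$ and $\eta$. Compute $a,b$ from (6).
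   - If client $k$ is active, set $r\leftarrow r+(1+\nu)sc-\sqrt s\,y^t/\sigma_z$.
   - Otherwise, set $r\leftarrow r+\frac12\ln\dfrac{1-e^{-2\nu sa^2}}{1-e^{-2\nu sb^2}}$.
3. Report $\mathcal D$ if $r>0$, and $\mathcal D'$ otherwise.

As $T\to\infty$, the attack uses $\eta\to0$. It therefore meets any positive limits on the dropped-weight and asymmetry envelopes of CARES.

**Padded truncation.** The floor arises because a client with zero gradient is never silent. To remove it, fix $\omega>0$ and let client $k$ transmit only if

$$h_k^t\ge\frac{\eta_tp_k}{\sqrt{P_{\max}}}\sqrt{\|\mathbf g_k^t\|^2+\omega^2\Delta^2}.\tag{7}$$

**Proposition 3.1.** *Under Assumptions A.1–A.3 and rule (7), the full transcript satisfies Rényi DP of every order $\alpha>1$ with parameter $\alpha\rho(1+2\nu e^{\alpha/\omega})$. The expected number of rounds in which the client passes test (1) but fails test (7) is at most $\nu\rho\omega^2$.*

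## 4. Numerical Evaluation

We evaluate the formulas at $\rho=1/2$ and report no training experiments. Table 1 considers a weak link with $\nu=1$, for which the floor is $\kappa\approx0.393$.

*Table 1. Values of δ at ρ = 1/2.*

| ε | No truncation, $\delta_0$ | Exact, $\delta_1$ | Hellinger, $\delta_{\rm H}$ | Dominating pairs ($T\to\infty$, then $n\to\infty$) |
|---|---|---|---|---|
| 1 | 0.127 | **0.538** | 0.615 | 1 |
| 2 | 0.021 | **0.451** | 0.561 | 1 |
| 4 | $4.7\times10^{-5}$ | **0.401** | 0.532 | 1 |

For a strong link, take $d=2\times10^5$ and 10 dB per coordinate, so that $\nu=10^{-6}$. Bound (4) with $\varepsilon=4$ and $\gamma=0.1$ certifies $(4.1,\,5.3\times10^{-5})$-DP with activity visible. Hellinger accounting cannot certify any $\delta$ below $0.22$. Padding with $\omega=100$ removes the floor and costs at most $0.005$ expected extra outages over the whole run.

## 5. Conclusion

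With visible activity, the worst-case privacy of OTA-FL is determined by the nominal budget and the client's SNR. The budget sets the running time of a hyperbolic Brownian motion, and the SNR sets its dimension. Clients with strong links lose little by revealing their activity. Clients with weak links face a positive probability of certain disclosure, which a padded threshold removes.

## References

Anonymous. Certified characterization of privacy, participation, and convergence in over-the-air federated learning. Manuscript under review, n.d.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

Chung, H. W., Guha, S., and Zheng, L. On capacity of optical communications over a lossy bosonic channel with a receiver employing the most general coherent electro-optic feedback control. arXiv:1610.07578, 2016.

Deng, F. and Vidyashankar, A. N. Private minimum Hellinger distance estimation via Hellinger distance differential privacy. arXiv:2501.14974, 2025.

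Dolinar, S. J. An optimum receiver for the binary coherent state quantum channel. *MIT RLE Quarterly Progress Report*, 111, 1973.

Dong, J., Roth, A., and Su, W. J. Gaussian differential privacy. *JRSS B*, 84(1), 2022.

Feldman, V. and Zrnic, T. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

Hasircioglu, B. and Gündüz, D. Private wireless federated learning with anonymous over-the-air computation. arXiv:2011.08579, 2020.

Jakubowski, J. and Wiśniewolski, M. On hyperbolic Bessel processes and beyond. *Bernoulli*, 19(5B), 2013.

Kalarde, F. M., Liang, B., Dong, M., Ahmed, Y. A. E., and Cheng, H. T. Privacy enhancement in over-the-air federated learning via adaptive receive scaling. arXiv:2510.03860, 2025.

Katz, I., Samorodnitsky, A., and Kochman, Y. Optimal discrimination between two pure states and Dolinar-type coherent-state detection. arXiv:2311.02366, 2023.

Lebeda, C. J., Regehr, M., Kamath, G., and Steinke, T. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769, 2024.

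Liang, H., Wen, H., Wu, K., Letaief, K. B., and Xing, H. Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station. arXiv:2510.23463, 2025.

Liu, D. and Simeone, O. Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control. *IEEE JSAC*, 39(1), 2020.

Mironov, I. Rényi differential privacy. *CSF*, 2017.

Notarnicola, M. N., Paris, M. G. A., and Olivares, S. Hybrid near-optimum binary receiver with realistic photon-number-resolving detectors. arXiv:2207.07518, 2022.

Tran, L., Koskela, A., Räisä, O., and Honkela, A. f-differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.

Zhu, Y., Dong, J., and Wang, Y.-X. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

## A. Model Details and Assumptions

**Assumption A.1 (Sensitivity).** Each gradient is a measurable function of the model, the local dataset and fresh data-independent sampling randomness. For each model and each value of that randomness, neighboring datasets of client $k$ give gradients within distance $\Delta$.

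**Assumption A.2 (Channel).** All fading, receiver-noise and sampling variables are mutually independent across clients and rounds. Fading realizations are not revealed.

**Assumption A.3 (Server).** The horizon $T$ is finite. The pair $(\mathbf w^t,\eta_t)$ is a measurable, possibly randomized function of the preceding transcript, and (2) holds on every path.

Put $\tau=\rho/2$, and call $s=\rho_t/2$ the *length* of round $t$. For $a,b\ge0$ with $|a-b|\le1$, the *reference round* $\mathsf E(s,a,b)$ outputs a bit $A$ and an independent real number $X$, with laws

$$\begin{aligned}\text{under }\mathcal D:&\quad \Pr(A=1)=e^{-2\nu sa^2},\quad X\sim\mathcal N(\sqrt s,1),\\ \text{under }\mathcal D':&\quad \Pr(A=1)=e^{-2\nu sb^2},\quad X\sim\mathcal N(-\sqrt s,1).\end{aligned}$$

**Lemma A.4 (Subdivision).** *Fix any neighboring datasets $\mathcal D,\mathcal D'$, a server and an integer $N\ge1$. The full transcript is a post-processing of an adaptive sequence of $N(T+1)$ reference rounds, interspersed with data-independent randomness. Their lengths are at most $\tau/N$ and sum to $\tau$.*

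*Proof.* Reveal the server's randomness and the current sampling randomness. Given these and the past, the two candidate gradients $\Delta\mathbf a$ and $\Delta\mathbf b$ are known, and $\mathbf v=\mathbf a-\mathbf b$ has norm at most one.

Since $\eta_tp_k\Delta=2\sigma_z\sqrt s$, client $k$'s activity has the law of $A$ in $\mathsf E(s,\|\mathbf a\|,\|\mathbf b\|)$. If $A=1$, form

$$\mathbf Y=\sqrt s(\mathbf a+\mathbf b)+X\mathbf v+\mathcal N(\mathbf 0,I_d-\mathbf v\mathbf v^\top).$$

Its law is $\mathcal N(2\sqrt s\,\mathbf a,I_d)$ under $\mathcal D$ and $\mathcal N(2\sqrt s\,\mathbf b,I_d)$ under $\mathcal D'$. If $A=0$, draw $\mathbf Y\sim\mathcal N(\mathbf 0,I_d)$. Simulate the other clients, whose data are fixed, and add their signals to $\sigma_z\mathbf Y$. This reproduces (1).

Append one round that spends the unused budget, and discard its output. Finally, simulate each $\mathsf E(s,a,b)$ from $N$ copies of $\mathsf E(s/N,a,b)$ by setting $A=\prod_iA_i$ and $X=N^{-1/2}\sum_iX_i$. □

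## B. Laplace Representation

The generator of $Z$ is $\mathcal L=\frac12(z^2-1)\partial_z^2+\frac m2z\partial_z$. For $\lambda>0$ and $\nu\ge0$, define

$$\Lambda_t=\lambda e^{B_t+\nu t},\qquad u_\lambda(t,z)=\mathbb E\exp\Big(-z\Lambda_t-\tfrac12\int_0^t\Lambda_v^2\,dv\Big).\tag{8}$$

Part (iii) below is the identity of Jakubowski & Wiśniewolski (2013). We include a proof because we also need the derivative bounds.

**Lemma B.1.** *For $t\ge0$ and $z\ge1$:*

*(i) $u_\lambda(t,\cdot)$ takes values in $(0,1]$ and is decreasing and convex. Also $|z^j\partial_z^ju_\lambda|\le(j/e)^j$ for $j\ge1$.*

*(ii) $\partial_tu_\lambda=\mathcal Lu_\lambda$, and $|\partial_t^2u_\lambda|$ is bounded by a constant depending only on $\nu$.*

*(iii) $u_\lambda(t,z)=\mathbb E[e^{-\lambda Z_t}\mid Z_0=z]$.*

*Proof.* For (i), differentiate under the expectation and use $x^je^{-x}\le(j/e)^j$.

For (ii), let $M_t$ be the exponential in (8). Since $d\Lambda=\Lambda\,dB+\frac m2\Lambda\,dt$, Itô's formula gives

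$$dM=-z\Lambda M\,dB+\big[\tfrac12(z^2-1)\Lambda^2-\tfrac m2z\Lambda\big]M\,dt.$$

Both integrands are bounded, and the drift equals $\mathcal LM$. Hence $u_\lambda(t,z)=e^{-\lambda z}+\int_0^t\mathcal Lu_\lambda(v,z)\,dv$. Applying $\mathcal L$ to this identity gives $\partial_t^2u_\lambda=\mathcal L^2u_\lambda$, which is bounded by (i).

For (iii), part (ii) shows that $u_\lambda(t-v,Z_v)$, $0\le v\le t$, is a bounded martingale. □

Write $F_t(r)=u_\lambda(t,\cosh r)$ and $f=u_\lambda(t,\cdot)$. The function $F_t$ is even. By (i) and $|\sinh r|\le\cosh r$, its first four derivatives are uniformly bounded. By (ii),

$$F_{t+s}(r)=F_t(r)+s\big[\tfrac12F_t''(r)+\nu\cosh r\,f'(\cosh r)\big]+O(s^2).\tag{9}$$

Next, let $\pi(d\lambda)=I_1(\lambda)\lambda^{-1}d\lambda$, where $I_1>0$ is the modified Bessel function. Its classical Laplace transform is

$$\int_0^\infty e^{-\lambda z}\,\pi(d\lambda)=z-\sqrt{z^2-1},\qquad z\ge1.\tag{10}$$

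At $z=\cosh r$, this equals $e^{-|r|}$.

For two laws $P,Q$, define the operator

$$(\mathcal SF)(r)=\int\sqrt{dP\,dQ}\;F\Big(r+\tfrac12\ln\frac{dP}{dQ}\Big),$$

integrating where both densities are positive. This operator preserves order, and $\mathcal S1\le1$ is the Bhattacharyya coefficient. Likelihoods factor over rounds, so the operator of an adaptive transcript is obtained by iterating the conditional one-round operators.

Put $J_\lambda(P,Q)=(\mathcal SF_0)(-\varepsilon/2)$. The identity $\min(x,y)=\sqrt{xy}\,e^{-|\ln(x/y)|/2}$, together with (10), Tonelli's theorem and Lemma B.1(iii), gives

$$1-H_\varepsilon(P\|Q)=e^{\varepsilon/2}\int J_\lambda(P,Q)\,\pi(d\lambda),\tag{11}$$

$$1-\delta_\nu(\varepsilon;\rho)=e^{\varepsilon/2}\int J_\lambda^\star\,\pi(d\lambda),\qquad J_\lambda^\star=e^{-m\tau/2}F_\tau(\varepsilon/2).\tag{12}$$

It remains to compare $J_\lambda$ with $J_\lambda^\star$.

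## C. Proofs of the Main Characterization

### C.1. Validity

**Lemma C.1.** *There is $C=C(\nu)$ such that every reference round of length $s\le1$ satisfies*

$$\mathcal SF_t(r)\ge e^{-ms/2}F_{t+s}(r)-Cs^2\qquad(t\ge0,\ r\in\mathbb R).$$

*Proof.* The bit $A$ indicates whether a Poisson count is zero, where the count has mean $2\nu sa^2$ or $2\nu sb^2$. These Poisson laws have Bhattacharyya coefficient $e^{-\nu s(a-b)^2}$. By data processing, the coefficient $\beta$ of the bit is at least $e^{-\nu s}$.

Let $\mathcal S_A$ be the operator of the bit. For positive $\mathsf p,\mathsf q$,

$$\sqrt{\mathsf{pq}}\,\cosh\big(x+\tfrac12\ln(\mathsf p/\mathsf q)\big)=\tfrac12(e^x\mathsf p+e^{-x}\mathsf q).$$

Summing over outcomes gives $(\mathcal S_A\cosh)(x)\le\cosh x$. Since $f$ is positive, decreasing and convex, Jensen's inequality gives

$$\mathcal S_AF_t(x)\ge\beta f(\cosh x/\beta)\ge e^{-\nu s}f(e^{\nu s}\cosh x).$$

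The geometric mean of the two densities of $X$ is $e^{-s/2}$ times the standard normal density. Half their log-likelihood ratio is $\sqrt sX$. With $V\sim\mathcal N(0,1)$, we obtain

$$\mathcal SF_t(r)\ge e^{-ms/2}\,\mathbb Ef\big(e^{\nu s}\cosh(r+\sqrt sV)\big).$$

By Lemma B.1(i), the map $(y,x)\mapsto f(e^y\cosh x)$ has uniformly bounded derivatives through order four on $y\ge0$. The odd moments of $V$ vanish, so Taylor expansion shows that the expectation equals

$$F_t(r)+s\big[\tfrac12F_t''(r)+\nu\cosh r\,f'(\cosh r)\big]+O(s^2).$$

By (9), this is $F_{t+s}(r)+O(s^2)$. □

Take $N\ge\tau$, and let $P_N,Q_N$ be the laws of the sequence in Lemma A.4. We claim that, from any history with remaining length $t$, the operator of the remaining rounds maps $F_0$ to a function at least

$$e^{-mt/2}F_t-Ct\tau/N.$$

This holds at the end of the sequence. Data-independent randomness preserves the bound by averaging. For a round of length $s\le\tau/N$, Lemma C.1 and $\mathcal S1\le1$ give

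$$\mathcal S\big[e^{-m(t-s)/2}F_{t-s}-C(t-s)\tau/N\big]\ge e^{-mt/2}F_t-Cs^2-C(t-s)\tau/N.$$

The claim follows by backward induction.

Thus $\liminf_NJ_\lambda(P_N,Q_N)\ge J_\lambda^\star$ for every $\lambda$. Let $P,Q$ be the original transcript laws. Data processing, Fatou's lemma and (11)–(12) give

$$1-H_\varepsilon(P\|Q)\ge\liminf_N\big[1-H_\varepsilon(P_N\|Q_N)\big]\ge1-\delta_\nu(\varepsilon;\rho).\qquad\square$$

### C.2. Tightness

By (6), each update in Algorithm 1 adds half the log-likelihood ratio of that round to $r$. Consider a round at state $r$, with $s=\tau/T\le1$. By symmetry and evenness of $F_t$, we may assume $r\ge0$.

Define $r_n$ by $\coth r_n=n-1$, and put $\bar r=\max(r,r_n)$. Then $c=\coth\bar r$, and

$$0<a<b\le\frac n2,\qquad \frac ab=e^{-2\bar r},\qquad ab=\frac1{4\sinh^2\bar r},\qquad a^2+b^2=1+2ab.$$

The active outcome contributes

$$e^{-s/2-\nu s(a^2+b^2)}\;\mathbb EF_t(r+\nu sc+\sqrt sV)$$

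to $\mathcal SF_t(r)$. For the silent outcome, write $1-e^{-x}=xe^{-\vartheta x}$ with $\vartheta\in[0,1]$. Its weight is then $2\nu sab+O_n(s^2)$, and its next state is $r-2\bar r+O_n(s)$. These errors depend only on $n$ and $\nu$, even when $a$ is near zero. Expanding,

$$\mathcal SF_t(r)=F_t(r)+s\Big[\tfrac12F_t''(r)+\nu cF_t'(r)-\tfrac m2F_t(r)+2\nu ab\big(F_t(r-2\bar r)-F_t(r)\big)\Big]+O_n(s^2).$$

Put $z=\cosh r$ and $z'=\cosh(2\bar r-r)$. Then

$$z'-z=2\sinh\bar r\,\sinh(\bar r-r),\qquad c\sinh r-\cosh r=-\frac{z'-z}{2\sinh^2\bar r}.$$

Since $F_t'(r)=\sinh r\,f'(z)$, comparison with (9) yields

$$\mathcal SF_t(r)=e^{-ms/2}F_{t+s}(r)+\nu s\,\frac{f(z')-f(z)-f'(z)(z'-z)}{2\sinh^2\bar r}+O_n(s^2).$$

If $r\ge r_n$, then $z'=z$ and the fraction vanishes. Otherwise, $f''\le4/e^2<1$ bounds the fraction by

$$\sinh^2(\bar r-r)\le\sinh^2r_n=\frac1{n(n-2)}.$$

Iterating over the $T$ rounds gives

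$$\limsup_{T\to\infty}J_\lambda(P_{n,T},Q_{n,T})\le J_\lambda^\star+\frac{\nu\tau}{n(n-2)}.$$

We also have $J_\lambda\le e^{-\lambda}$, which is $\pi$-integrable by (10). Apply the reverse Fatou lemma to (11), first in $T$ and then in $n$. By (12),

$$\liminf_{n\to\infty}\liminf_{T\to\infty}H_\varepsilon(P_{n,T}\|Q_{n,T})\ge\delta_\nu(\varepsilon;\rho).$$

Validity gives the matching upper bound, which completes the proof of Theorem 2.1. □

### C.3. Explicit Bounds

**Floor.** In the Huber instance, spend the whole budget in one round with $c=-1$. Then $|a|=1$ and $b=0$. Silence has probability $\kappa$ under $\mathcal D$ and zero under $\mathcal D'$. Validity forces $\delta_\nu\ge\kappa$ at every $\varepsilon$.

**Upper bound in (4).** Set $\lambda'=\lambda e^{\nu\tau}$. For $v\le\tau$ we have $\Lambda_v\le\lambda'e^{B_v}$, with equality at $v=\tau$. Compare (8) with its version for $\nu=0$ and parameter $\lambda'$. By Lemma B.1(iii),

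$$u_\lambda(\tau,\cosh r)\ge\mathbb E\exp\big(-\lambda e^{\nu\tau}\cosh(r+B_\tau)\big).$$

Let $\mathsf p$ be the density of $\mathcal N(\sqrt\tau,1)$, and let $\mathsf q$ be $e^{\varepsilon+\gamma}$ times the density of $\mathcal N(-\sqrt\tau,1)$. Integrating against $\pi$ and using $e^{-2\nu\tau}=1-\kappa$ gives

$$\delta_\nu(\varepsilon+\gamma;\rho)\le\int\tfrac12\Big[\mathsf p-\mathsf q+\sqrt{(\mathsf p-\mathsf q)^2+4\kappa\,\mathsf{pq}}\Big].$$

The integrand is the positive root $x$ of $x(x-\mathsf p+\mathsf q)=\kappa\,\mathsf{pq}$. Define

$$y=(\mathsf p-e^{-\gamma}\mathsf q)_++\frac{\kappa\,\mathsf p}{1-e^{-\gamma}}.$$

Then $y\ge\kappa\mathsf p/(1-e^{-\gamma})$ and $y-\mathsf p+\mathsf q\ge(1-e^{-\gamma})\mathsf q$. Hence $y(y-\mathsf p+\mathsf q)\ge\kappa\,\mathsf{pq}$, so $y\ge x$. Integrating $y$ gives (4).

**Formula (5).** For $\nu=1$, Lemma B.1(ii) shows that $e^{t/2}\sinh(r)F_t(r)$ solves the heat equation $\partial_t=\frac12\partial_r^2$ on $\mathbb R$. It grows at most exponentially, so it equals the Gaussian convolution of its initial value. Integrating against $\pi$ gives, for $r>0$,

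$$\mathbb E[e^{-R_t}\mid R_0=r]=\frac{e^{-t/2}}{2\sinh r}\,\mathbb E\big[\operatorname{sgn}(W)(1-e^{-2|W|})\big],\qquad W\sim\mathcal N(r,t).$$

Now use $\mathbb E[e^{\mp2W};\,\pm W>0]=e^{\mp2r+2t}\,\Phi\big((\pm r-2t)/\sqrt t\big)$ with $r=\varepsilon/2$ and $t=\rho/2$. Substitution in (3) gives (5).

**Comparison with Hellinger accounting.** The function $z-\sqrt{z^2-1}$ is strictly convex. The variable $Z_\tau$ is nonconstant and has mean $e^{m\tau/2}\cosh(\varepsilon/2)$. Jensen's inequality in (3) therefore gives $\delta_\nu<\delta_{\rm H}$. □

## D. Standard Accounting and Padded Truncation

### D.1. Proof of Proposition 2.3

(a) At $c=-1$, silence is possible under $\mathcal D$ and impossible under $\mathcal D'$.

(b) Let $\beta_T$ be the Bhattacharyya coefficient of $(P_T,Q_T)$. For $\mathsf p\ge\mathsf q\ge0$,

$$\tfrac12(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2=\tfrac14\int_0^\infty e^{-x/2}(\mathsf p-e^x\mathsf q)_+\,dx.$$

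Consequently,

$$1-\beta_T=\tfrac14\int_0^\infty e^{-x/2}\big[H_x(P_T\|Q_T)+H_x(Q_T\|P_T)\big]\,dx.$$

The reversed pair also dominates the round, because $H_x(Q\|P)=1-e^x+e^xH_{-x}(P\|Q)$ and adjacency is symmetric.

For $x\ge2r_n$, choose $c=\coth(x/2)\le n-1$. Then $b/a=e^x$ and $b^2-e^xa^2=1/(1-e^{-x})$. The event of silence shows that both divergences are at least

$$\frac{\nu\rho}{T(1-e^{-x})}-o(1/T).$$

Fatou's lemma gives

$$\liminf_TT(1-\beta_T)\ge\frac{\nu\rho}2\int_{2r_n}^\infty\frac{dx}{2\sinh(x/2)}=\frac{\nu\rho}2\ln\Big(n-1+\sqrt{n(n-2)}\Big)\ge\frac{\nu\rho}2\ln n.$$

Finally, $\min(x,y)\le\sqrt{xy}$ gives $1-H_\varepsilon(P_T^{\otimes T}\|Q_T^{\otimes T})\le e^{\varepsilon/2}(\beta_T)^T$.

(c) Take $w=-G$, so that $|a|=n/2$ and $|b|=n/2-1$. Consider the event that the client is silent although its channel meets the threshold for $\mathcal D'$. This event is impossible under $\mathcal D'$. Under $\mathcal D$, it occurs independently in each round with probability

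$$e^{-\nu\rho b^2/T}-e^{-\nu\rho a^2/T}=\frac{(n-1)\nu\rho}T+o(1/T).$$

The probability that it occurs at least once tends to $1-e^{-(n-1)\nu\rho}$. □

### D.2. Proof of Proposition 3.1

The simulation in Lemma A.4 applies with $a=(\|\mathbf a\|^2+\omega^2)^{1/2}$ and $b=(\|\mathbf b\|^2+\omega^2)^{1/2}$, and $|a-b|\le1$ still holds. The map $v\mapsto\ln(v^2+\omega^2)$ is $(1/\omega)$-Lipschitz, so $x=a^2/b^2$ satisfies $|\ln x|\le1/\omega$.

The variable $X$ contributes Rényi divergence $\alpha\rho_t$. The bit contributes at most the divergence of the underlying Poisson counts. By Taylor's theorem, this divergence satisfies

$$\nu\rho_tb^2\,\frac{x^\alpha-1-\alpha(x-1)}{\alpha-1}\le\frac{\alpha\nu\rho_t}2\,b^2(x-1)^2\max(1,x^{\alpha-2})\le2\alpha\nu\rho_te^{\alpha/\omega}.$$

The last step uses $b^2(x-1)^2=(a-b)^2(1+\sqrt x)^2\le4\max(1,x)$.

If adaptively chosen per-round Rényi bounds of a fixed order sum to at most a constant on every path, that constant bounds the divergence of the transcript (Feldman & Zrnic, 2021). Together with (2), this proves the privacy claim.

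Given the past and the gradient, an extra outage has probability at most $1-e^{-\nu\rho_t\omega^2}\le\nu\rho_t\omega^2$. Summing over rounds completes the proof. □

## E. Limitations and Scope

Validity holds for every finite horizon and dataset size. Tightness is a worst-case limit with $\Delta=2G/n$, in which first $T$ and then $n$ tend to infinity. For fixed $n$, or for the coarse sensitivity $\Delta=2G$, the curve is valid but need not be tight. It also takes no credit for subsampling.

The attack needs a server that can choose the models, as adaptive composition allows. A server restricted to ordinary gradient descent may learn less. The deterioration in Proposition 2.3(b) is slow when $\nu\rho$ is small. Finally, subdivision uses the Rayleigh law and independence across rounds, so other fading laws and correlated fading are not covered.
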